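\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\textnormal{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\textnormal{F}}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{*}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\hmat}[1]{\widehat{\mathbf{#1}}}
\newcommand{\na}{\texttt{NA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}

\title{Entropic Optimal Transport with Missing Data:\\ A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Bleistein, Bellet and Josse, which bounds the error made when entropic optimal transport is solved on two samples completed by iterative singular value thresholding (ISVT). First, we show that the theorem is false as printed: two factors of a matrix completion bound of Klopp were miscopied. Second, we prove the theorem with these factors restored, including the matrix completion bound itself. The proof is short and needs no estimates on dual potentials, no peeling and no concentration inequality for suprema. It also removes the constants that are exponential in the inverse regularization, and bounds the error on the plan at the same rate as the error on the value.
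\end{abstract}

\section{Introduction}

A natural way to compare two incomplete datasets is to fill in the missing entries and then solve an optimal transport (OT) problem. Bleistein, Bellet and Josse \cite{bbj} study this procedure when each feature has its own probability of being observed and the completion is done by ISVT. Their main theorem \cite[Theorem 6.1]{bbj} controls the error on both the value and the plan of entropic OT.

Its proof combines two substantial results. The first is a stability theorem of Keriven \cite{keriven}, obtained from the dual problem through bounds on the potentials and strong concavity. The second is Klopp's analysis of ISVT \cite{klopp}, which slices a cone of matrices into shells, applies Talagrand's concentration inequality on each shell, and sums the failure probabilities. This note asks:
\begin{center}
\textit{how much of this machinery does the theorem need?}
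\end{center}

\paragraph{Contributions and Outline.} In Section~\ref{sec:bias}, we show that both printed inequalities fail, already in dimension one, so the literal statement admits no proof. We trace the error and identify the rate that \cite{klopp} actually supplies. In Section~\ref{sec:main}, we establish the theorem at this rate without using either of the two results above. Two observations replace them. Since all couplings have the same marginals, the triangle inequality controls the change of cost under all of them at once. And once a multiple of the nuclear norm is subtracted from the empirical process of the mask, its supremum has such a small expectation that Markov's inequality suffices.

\section{Related Work}

\paragraph{Matrix Completion.} ISVT is Klopp's variant \cite{klopp} of \texttt{softImpute} \cite{mht}. Our Proposition~\ref{prop:isvt} recovers her Theorem~5, and its deterministic step is a condensed form of hers, with the nuclear norm decomposition of \cite{rfp}. The proofs differ on restricted strong convexity, which is obtained in \cite{nw,klopp} by concentration and peeling. We keep only symmetrization and the contraction argument of \cite{lt}, in the form with an additive term found in \cite{mz}. Subtracting a penalty inside a supremum in order to avoid localization is the idea behind offset Rademacher complexities \cite{lrs}. We do not know of an earlier use of it in the form of Lemma~\ref{lem:mask}. Our one random matrix estimate is due to Bandeira and van Handel \cite{bvh}; we reproduce their argument, which is brief for bounded entries.

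\paragraph{Stability of Entropic Optimal Transport.} The bounds of \cite{keriven} apply to arbitrary perturbations of the cost matrix and carry exponential constants. Eckstein and Nutz \cite{en} showed that such constants can be avoided when it is the points that move. Our Lemma~\ref{lem:ot} specializes their arguments \cite[Theorem 3.7 and Lemma 4.5]{en} to finite samples, and we claim no novelty for it.

\section{Setup and Mathematical Background}

The operator, Frobenius, nuclear and entrywise maximum norms are written $\op{\cdot}$, $\fro{\cdot}$, $\nuc{\cdot}$ and $\norm{\cdot}_\infty$. We set $\langle\mat A,\mat B\rangle=\Tr(\mat A^\top\mat B)$ and denote the entrywise product by $\odot$. The symbol $\lesssim$ hides universal constants only. Proofs are collected in the Appendix.

\subsection{Missing Values}

\paragraph{Data.} The rows $\mat x_i$ of $\mat X\in\mathbb R^{n\times d}$ and $\mat y_j$ of $\mat Y\in\mathbb R^{m\times d}$ are independent draws from $\mu$ and $\eta$. We see two binary masks $\Omega_x,\Omega_y$ and the matrices
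\[
\mat X^\na=(\mat X+\mat N_x)\odot\Omega_x,\qquad \mat Y^\na=(\mat Y+\mat N_y)\odot\Omega_y .
\]
Assumptions and definitions are written for the first sample. They apply to the second with $m,\mat Q,y$ in place of $n,\mat P,x$.

\begin{asm}[Heterogeneous MCAR]\label{asm:mcar}
The entries $\omega_{ij}$ of $\Omega_x$ are independent of each other and of the data, and $\mathbb P(\omega_{ij}=1)=p_j>0$.
\end{asm}

Let $\mat P=\operatorname{diag}(p_1,\dots,p_d)$. The largest expected number of observations in a row or column is
\[
L_x:=n\op{\mat P}\vee\Tr\mat P .
\]

\begin{asm}[Bounded support]\label{asm:support}
The support of $\mu$ lies in $[-a_x,a_x]^d$, with $a_x>0$, and in a linear subspace of dimension $k_x\ge1$.
\end{asm}

In \cite{bbj}, the support lies in a ball of radius $\mathcal R_x$. One can then take $a_x=\mathcal R_x$, and $k_x$ at most one more than the rank of the covariance.

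\begin{asm}[Noise]\label{asm:noise}
The entries of $\mat N_x$ are independent of each other, of the data and of the masks. They are centered, have variance at most $\sigma^2$, and are bounded by $b$ in absolute value.
\end{asm}

This is the meaning of $\sigma$ and $b$ in \cite{klopp}. The bound in \cite{bbj} uses both constants, although only a second moment condition is stated there and $\sigma$ is not defined. Arbitrary noise is covered after Proposition~\ref{prop:isvt}.

\paragraph{ISVT.} Let $\mat S_\lambda$ replace each singular value $t$ of a matrix by $(t-\lambda)_+$, and let $\operatorname{clip}_a$ project each entry onto $[-a,a]$. Given $\lambda>0$ and $a=a_x$, the algorithm \cite[Algorithm 1]{klopp} starts from $\mat Z=0$ and computes
\begin{equation}\label{eq:step}
\hmat X=\mat S_\lambda\big(\mat X^\na+(1-\Omega_x)\odot\mat Z\big).
\end{equation}
It returns $\hmat X$ if
\begin{equation}\label{eq:stop}
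\op{(1-\Omega_x)\odot(\hmat X-\mat Z)}<\lambda/3\quad\text{and}\quad\norm{\hmat X-\mat Z}_\infty<a .
\end{equation}
Otherwise it sets $\mat Z=\operatorname{clip}_a(\hmat X)$ and repeats. (The transcription in \cite{bbj} updates $\mat Z$ before the test; we follow the original.) As in \cite{bbj}, our statements concern the returned matrix. Appendix~\ref{app:halt} gives the same bounds for a test that is provably met.

\subsection{Optimal Transport}

For a positive semi-definite $\mat M$, let $\norm{z}_{\mat M}^2=z^\top\mat Mz$. The true and completed costs are
\[
\mat C_{ij}=\norm{\mat x_i-\mat y_j}_{\mat M}^s,\qquad \hmat C_{ij}=\norm{\hmat x_i-\hmat y_j}_{\mat M}^s,\qquad s\in\{1,2\}.
\]
The definitions of \cite{bbj} use $s=2$ and its proof uses $s=1$, so we treat both. Let $c_{\max},c_{\min}$ be the extreme entries of $\mat C$. A coupling is a nonnegative $n\times m$ matrix with row sums $1/n$ and column sums $1/m$. For $\varepsilon\ge0$, put
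\[
\mat W_\varepsilon(\mat C):=\min_{\text{couplings }\pi}\ \langle\pi,\mat C\rangle+\varepsilon\sum_{ij}\pi_{ij}\log\pi_{ij}.
\]
When $\varepsilon>0$, the minimizer $\mat\Pi_\varepsilon(\mat C)$ is unique, and the Lagrange conditions \cite[Proposition 4.3]{pc} give vectors $f,g$ such that
\begin{equation}\label{eq:gibbs}
\varepsilon\log\mat\Pi_\varepsilon(\mat C)_{ij}=f_i+g_j-\mat C_{ij}.
\end{equation}
Finally, $\KL[\pi\,|\,\pi']:=\sum_{ij}\pi_{ij}\log(\pi_{ij}/\pi'_{ij})$.

\section{Bias of Completed Data in Fixed Dimension}\label{sec:bias}

Theorem 6.1 of \cite{bbj} asserts that, with high probability,
\begin{equation}\label{eq:printed}
\begin{aligned}
\big|\mat W_\varepsilon(\hmat C)-\mat W_\varepsilon(\mat C)\big|&\lesssim K_\varepsilon(r_x+r_y),\\
\varepsilon\,\KL\big[\mat\Pi_\varepsilon(\mat C)\,|\,\mat\Pi_\varepsilon(\hmat C)\big]&\lesssim K_\varepsilon(r_x+r_y)+K'_\varepsilon(\sqrt{r_x}+\sqrt{r_y}),
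\end{aligned}
\end{equation}
where $K_\varepsilon=e^{(2c_{\max}-c_{\min})/\varepsilon}$, $K'_\varepsilon=e^{(3c_{\max}-7c_{\min})/(2\varepsilon)}$, and $r_x^2$ is taken to be
\begin{equation}\label{eq:wrong}
\frac{\op{\mat M}\,k_x}{\op{\mat P^{-1}}\,n}\Big[(\mathcal R_x\vee\sigma)^2\op{\mat P}+\mathcal R_x^2\log(n\wedge d)+b^2\log(n+d)\Big].
\end{equation}
For fixed $d$, both errors would then vanish as $n,m\to\infty$. However, a fixed fraction of the rows is never observed at all.

\begin{prop}\label{prop:false}
Fix $d\ge1$, $p\in(0,1)$, $\varepsilon>0$ and $s\in\{1,2\}$, and put $\gamma=(1-p)^d$. Take $\mat P=p\mat I_d$, $\mat Q=\mat M=\mat I_d$, $a_x=a_y=1$, no noise, and $\mu$ uniform on $\{\mat 1_d,-\mat 1_d\}$. Let $n=m\to\infty$.
\begin{enumerate}
\item[(i)] If $\eta=\delta_0$, then for any thresholds and any number of ISVT iterations,
\[
\mat W_\varepsilon(\mat C)-\mat W_\varepsilon(\hmat C)\ge\gamma d^{s/2}-o_{\mathbb P}(1).
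\]
\item[(ii)] If $\eta=\mu$, then every coupling $\widetilde{\mat\Pi}$ computed from the observations satisfies
\[
\KL\big[\mat\Pi_\varepsilon(\mat C)\,|\,\widetilde{\mat\Pi}\big]\ge\tfrac12\gamma^2\theta^2-o_{\mathbb P}(1),\qquad\theta:=\tanh\frac{(2\sqrt d)^s}{2\varepsilon}.
\]
\end{enumerate}
\end{prop}

The error is one of transcription. Expression \eqref{eq:wrong} is quoted from \cite[Theorem 5]{klopp}, but that theorem has $L_x$ in place of $\op{\mat P}$, and it multiplies by $\op{\mat P^{-1}}^2$ instead of dividing by $\op{\mat P^{-1}}$. From now on we use the rate with these two factors restored:
\begin{equation}\label{eq:rate}
\begin{aligned}
r_x^2&:=\op{\mat M}\op{\mat P^{-1}}^2\,k_x\,\rho_x/n,\\
\rho_x&:=(a_x\vee\sigma)^2L_x+a_x^2\log(n\wedge d)+b^2\log(n+d).
\end{aligned}
\end{equation}

\section{Estimation of Entropic Optimal Transport from Completed Data}\label{sec:main}

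\subsection{The Corrected Theorem}

Let $c_0=400$; we make no attempt to optimize constants.

\begin{thm}\label{thm:main}
Under Assumptions \ref{asm:mcar}--\ref{asm:noise}, run ISVT with $\lambda_x=3c_0\sqrt{\rho_x}$ and $\lambda_y=3c_0\sqrt{\rho_y}$. Let $r=r_x+r_y$, $\Gamma_1=1$ and $\Gamma_2=\sqrt{c_{\max}}+r$. With probability at least $1-\frac2{n+d}-\frac2{m+d}$, we have for all $\varepsilon\ge0$
\[
\big|\mat W_\varepsilon(\hmat C)-\mat W_\varepsilon(\mat C)\big|\lesssim\Gamma_s\,r,
\]
and for all $\varepsilon>0$
\[
\varepsilon\,\KL\big[\mat\Pi_\varepsilon(\mat C)\,|\,\mat\Pi_\varepsilon(\hmat C)\big]\lesssim\Gamma_s\,r .
\]
\end{thm}

For $s=1$, this is \eqref{eq:printed} at the rate \eqref{eq:rate}, with $K_\varepsilon$ improved to $1$ and $K'_\varepsilon$ to $0$. For $s=2$, it implies \eqref{eq:printed} whenever $\varepsilon,r\le1$, since $K_\varepsilon\ge1\vee\sqrt{c_{\max}/\varepsilon}$. Some such normalization is necessary because \eqref{eq:printed} is not homogeneous for $s=2$: multiplying $\mat M$ and $\varepsilon$ by $t$ multiplies the error on the value by $t$, but $K_\varepsilon r$ only by $\sqrt t$.

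To read the rate, suppose that all $p_j$ are of order $p$, that $\sigma\le b\lesssim a_x\lesssim\mathcal R_x/\sqrt d$, and that $p(n\vee d)\ge\log(n+d)$. Then
\[
r_x\lesssim\mathcal R_x\sqrt{\frac{\op{\mat M}\,k_x}{p\,(n\wedge d)}} .
\]
The order $n^{-1/2}$ announced in \cite{bbj} is thus recovered when $d\gtrsim n$. It then holds for the divergence between the plans too, in place of $n^{-1/4}$.

\subsection{The Three Steps of the Proof}

The first step is deterministic and reduces transport to completion.

\begin{lem}\label{lem:ot}
For arbitrary matrices $\hmat X,\hmat Y$, let
\[
\delta:=\op{\mat M}^{1/2}\big(n^{-1/2}\fro{\hmat X-\mat X}+m^{-1/2}\fro{\hmat Y-\mat Y}\big),
\]
and put $\delta_1=\delta$ and $\delta_2=(2\sqrt{c_{\max}}+\delta)\delta$. Then $|\mat W_\varepsilon(\hmat C)-\mat W_\varepsilon(\mat C)|\le\delta_s$ for $\varepsilon\ge0$, and $\varepsilon\,\KL[\mat\Pi_\varepsilon(\mat C)\,|\,\mat\Pi_\varepsilon(\hmat C)]\le2\delta_s$ for $\varepsilon>0$.
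\end{lem}

The other two steps concern a single sample, so we drop the index $x$ and write
\[
\nu:=n+d,\qquad p:=\min_jp_j=\op{\mat P^{-1}}^{-1},\qquad\tau:=c_0\sqrt{2L+\log\nu}\ \ge1 .
\]
The next lemma says that a matrix of small nuclear norm cannot hide in the missing entries. It holds for all matrices at once, which is why no peeling is needed.

\begin{lem}\label{lem:mask}
Under Assumption \ref{asm:mcar}, with probability at least $1-1/\nu$, every $\mat D\in\mathbb R^{n\times d}$ satisfies
\[
\sum_{ij}(p_j-\omega_{ij})\,(\mat D_{ij}^2\wedge1)\le2\tau\nuc{\mat D}+\tau .
\]
\end{lem}

\begin{prop}\label{prop:isvt}
Let $\operatorname{rank}\mat X\le k$ with $k\ge1$, and $\norm{\mat X}_\infty\le a$. On the event of Lemma~\ref{lem:mask}, for every noise matrix $\mat N$ and every positive $\lambda\ge3\op{\Omega\odot\mat N}$, the output of ISVT satisfies
\[
\fro{\hmat X-\mat X}^2\lesssim\frac{k}{p^2}\Big(\lambda^2+a^2L+a^2\log(n\wedge d)\Big).
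\]
\end{prop}

Assumption~\ref{asm:noise} serves only to choose $\lambda$. For arbitrary noise and any positive $\lambda\ge3\op{\Omega\odot\mat N}$, Theorem~\ref{thm:main} holds with $\rho$ replaced by $\lambda^2+a^2L+a^2\log(n\wedge d)$.

\section{Conclusion}

Once its rate is corrected, the main theorem of \cite{bbj} follows from the triangle inequality, a contraction argument and a moment bound for random matrices. This route also gives better constants and covers unregularized transport.

\paragraph{Limitations and Future Work.}
\begin{enumerate}
\item We prove the theorem at the rate \eqref{eq:rate}, not at the printed rate \eqref{eq:wrong}, which Proposition~\ref{prop:false} rules out. We do not claim that \eqref{eq:rate} is minimax for transport.
\item The Bures-Wasserstein and domain adaptation results of \cite{bbj} do not depend on this theorem and are not examined here.
\end{enumerate}

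\appendix

\section{Supplementary Result: The Norm of a Random Matrix}

The following estimate and its proof by comparison of moments come from \cite[Section 2]{bvh}. We include the proof to keep the note self-contained.

\begin{lem}\label{lem:norm}
Let $\mat R\in\mathbb R^{n\times d}$ have independent centered entries with $|\mat R_{ij}|\le\beta$, whose variances sum to at most $v$ along each row and each column. For every positive $t\ge c_0\sqrt{v+\beta^2\log\nu}$,
\[
\mathbb P(\op{\mat R}>t)\le\nu^{-3}\qquad\text{and}\qquad\E(\op{\mat R}-t)_+\le t\,\nu^{-3}.
\]
\end{lem}

\begin{proof}
We may assume $v,\beta>0$. Both claims follow from $\E(\op{\mat R}/t)^{2h}\le\nu^{-3}$ with $h=\lceil2\log\nu\rceil$. Suppose first that the entries are symmetrically distributed and that $\beta=1$.

Let $\mat H=\big(\begin{smallmatrix}0&\mat R\\\mat R^\top&0\end{smallmatrix}\big)$, so that $\op{\mat R}^{2h}\le\Tr\mat H^{2h}$. Expand $\E\Tr\mat H^{2h}$ over closed walks of length $2h$. Only walks using every undirected edge an even number of times contribute. Group them by shape, that is, up to relabeling of the vertices. A shape with $\ell+1$ vertices has $\ell\le h$, and the $\ell$ edges that reach a new vertex form a tree. Bound the moment of each tree edge by its variance and all other moments by $1$. Summing over the labels, from the last vertex discovered to the first, shows that the shape contributes at most $\nu v^\ell$.

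Now let $\mat J$ be a symmetric matrix of size $w=\lceil v\rceil+h$ with independent uniform signs on and above the diagonal. The same shape contributes $w(w-1)\cdots(w-\ell)\ge wv^\ell$ to $\E\Tr\mat J^{2h}$. Hence
\[
\E\op{\mat R}^{2h}\le\frac\nu w\,\E\Tr\mat J^{2h}\le\nu\,\E\op{\mat J}^{2h}.
\]
The unit sphere has a $\frac14$-net of at most $9^w$ points $z$, and $\op{\mat J}\le2\max_z|z^\top\mat Jz|$ \cite[Lemmas 5.2 and 5.4]{versh}. The bound $\cosh u\le e^{u^2/2}$ gives $\E e^{\pm\sqrt w\,z^\top\mat Jz}\le e^w$, so
\[
\E\Big(\frac{\op{\mat J}}{4\sqrt w}\Big)^{2w}\le\E e^{\sqrt w\op{\mat J}/2}\le2\cdot9^we^w\le e^{4w}.
\]
Since $h\le w\le v+5\log\nu$, $4e^2\le30$ and $e^{-2h}\le\nu^{-4}$, we get
\[
\E\op{\mat R}^{2h}\le\nu(30\sqrt w)^{2h}\le\nu^{-3}\big(30e\sqrt{v+5\log\nu}\big)^{2h}.
\]
In general, Jensen's inequality gives $\E\op{\mat R}^{2h}\le\E\op{\mat R-\mat R'}^{2h}$ for an independent copy $\mat R'$. Apply the above to $(\mat R-\mat R')/(2\beta)$ and note that $30e\sqrt{2v+20\beta^2\log\nu}\le t$.
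\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:false}}

\begin{proof}
Let $I$ index the rows of $\mat X$ with no observed entry, so that $|I|/n\to\gamma$ in probability.

(i) We have $\mat S_\lambda(\mat A)=\mat A\mat B$ for some $\mat B$ with $\op{\mat B}\le1$, so thresholding lengthens no row. Its argument in \eqref{eq:step} has entries in $[-1,1]$, whence $\norm{\hmat x_i}_2\le\sqrt d$. By induction on the iterations, $\hmat x_i=0$ for $i\in I$. As $\hmat Y=\mat Y=0$, both costs depend on $i$ only, and
\[
\mat W_\varepsilon(\mat C)-\mat W_\varepsilon(\hmat C)=\frac1n\sum_i\big(d^{s/2}-\norm{\hmat x_i}_2^s\big)\ge\frac{|I|}n\,d^{s/2}.
\]
For $d=1$, the test \eqref{eq:stop} is met at the first iteration, so the algorithm does return.

(ii) Write $\mat x_i=u_i\mat 1_d$ and $\mat y_j=v_j\mat 1_d$ with signs $u_i,v_j$. The cost is $0$ if $u_i=v_j$ and $c=(2\sqrt d)^s$ otherwise. By uniqueness, $\mat\Pi=\mat\Pi_\varepsilon(\mat C)$ is constant on each of the four blocks defined by the signs. By \eqref{eq:gibbs}, the masses of these blocks satisfy $\pi_{++}\pi_{--}=e^{2c/\varepsilon}\pi_{+-}\pi_{-+}$. Their marginals tend to $(\frac12,\frac12)$, so $\pi_{uv}\to(1+\theta uv)/4$. Thus $n^2\mat\Pi_{ij}=1+\theta u_iv_j+o_{\mathbb P}(1)$ uniformly in $i,j$. For $\mat F_{ij}=u_iv_j1_{\{i\in I\}}$, this yields $\langle\mat\Pi,\mat F\rangle\to\gamma\theta$.

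Given the observations, the $u_i$ with $i\in I$ are independent uniform signs, and $|\sum_j\widetilde{\mat\Pi}_{ij}v_j|\le1/n$. Hence $\E\langle\widetilde{\mat\Pi},\mat F\rangle^2\le1/n$. It follows that $\sum_{ij}|\mat\Pi_{ij}-\widetilde{\mat\Pi}_{ij}|\ge\gamma\theta-o_{\mathbb P}(1)$, and Pinsker's inequality concludes.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ot}}

\begin{proof}
Let $e_{ij}=\norm{\hmat x_i-\mat x_i}_{\mat M}+\norm{\hmat y_j-\mat y_j}_{\mat M}$. By the triangle inequality, $|\hmat C_{ij}-\mat C_{ij}|$ is at most $e_{ij}$ if $s=1$, and at most $2\sqrt{c_{\max}}\,e_{ij}+e_{ij}^2$ if $s=2$. A coupling $\pi$ has uniform marginals, so Minkowski's inequality gives $\norm{e}_{L^1(\pi)}\le\norm{e}_{L^2(\pi)}\le\delta$. Therefore
\[
|\langle\pi,\hmat C-\mat C\rangle|\le\delta_s\qquad\text{for every coupling }\pi .
\]
The two objectives differ by at most $\delta_s$, and so do their minima. Next, let $\mat\Pi,\hmat\Pi$ be the two minimizers. Subtract their equations \eqref{eq:gibbs} and sum against $\mat\Pi-\hmat\Pi$, whose rows and columns sum to zero. The potentials cancel, leaving
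\[
\varepsilon\,\KL[\mat\Pi\,|\,\hmat\Pi]+\varepsilon\,\KL[\hmat\Pi\,|\,\mat\Pi]=\langle\mat\Pi-\hmat\Pi,\hmat C-\mat C\rangle\le2\delta_s .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:mask}}

\begin{proof}
The left side is at most $nd$, so only the ball $\mathcal B=\{\nuc{\mat D}\le nd\}$ matters. Let $\phi(u)=u^2\wedge1$ and
\[
\Xi:=\sup_{\mat D\in\mathcal B}\Big[\sum_{ij}(p_j-\omega_{ij})\phi(\mat D_{ij})-2\tau\nuc{\mat D}\Big].
\]
Taking $\mat D=0$ shows that $\Xi\ge0$. By Markov's inequality, it suffices to prove $\E\,\Xi\le\tau/\nu$.

Let $\mat R=\Omega'-\Omega$, where $\Omega'$ is an independent copy of $\Omega$. Its entries are independent, symmetric, in $\{-1,0,1\}$, and of variance at most $2p_j$. We claim that
\begin{align*}
\E\,\Xi&\le\E\sup_{\mat D\in\mathcal B}\Big[\sum_{ij}\mat R_{ij}\phi(\mat D_{ij})-2\tau\nuc{\mat D}\Big]\\
&\le\E\sup_{\mat D\in\mathcal B}\Big[2\langle\mat R,\mat D\rangle-2\tau\nuc{\mat D}\Big]\\
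&\le2nd\;\E(\op{\mat R}-\tau)_+\ \le\ \tau/\nu .
\end{align*}
The first line is Jensen's inequality. The last uses $\langle\mat R,\mat D\rangle\le\op{\mat R}\nuc{\mat D}$, Lemma~\ref{lem:norm} with $v=2L$ and $\beta=1$, and $2nd\le\nu^2$.

For the middle line, replace $\phi(\mat D_{ij})$ by $2\mat D_{ij}$ one entry at a time. Condition on the other entries of $\mat R$ and on $\mat R_{ij}\ne0$, since nothing changes when $\mat R_{ij}=0$. Let $g(\mat D)$ collect all other terms, including the penalty. As $\phi$ is $2$-Lipschitz, twice the conditional expectation is
\[
\sup_{\mat D,\mat D'\in\mathcal B}\big[g(\mat D)+g(\mat D')+\phi(\mat D_{ij})-\phi(\mat D'_{ij})\big]\le\sup_{\mat D,\mat D'\in\mathcal B}\big[g(\mat D)+g(\mat D')+2|\mat D_{ij}-\mat D'_{ij}|\big].
\]
By symmetry between $\mat D$ and $\mat D'$, the absolute value can be dropped. The right side is then twice the conditional expectation after the replacement.
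\end{proof}

\subsection{Proof of Proposition \ref{prop:isvt}}

\begin{proof}
Let $\mat\Delta=\hmat X-\mat X$. Since $\norm{\mat Z}_\infty\le a$, the test \eqref{eq:stop} gives $\norm{\mat\Delta}_\infty\le3a$.

\paragraph{Using the rank.} Let $\mat U,\mat V$ be the orthogonal projectors onto the column and row spaces of $\mat X$. Put $\mat\Delta'=(\mat I-\mat U)\mat\Delta(\mat I-\mat V)$ and $\mat\Delta''=\mat\Delta-\mat\Delta'$. The matrices $\mat X$ and $\mat\Delta'$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Also, $\mat\Delta''$ has rank at most $2k$ and $\fro{\mat\Delta''}\le\fro{\mat\Delta}$. Hence
\[
\nuc{\hmat X}-\nuc{\mat X}\ge\nuc{\mat\Delta'}-\nuc{\mat\Delta''}\ge\nuc{\mat\Delta}-2\nuc{\mat\Delta''}\ge\nuc{\mat\Delta}-3\sqrt k\,\fro{\mat\Delta}.
\]

\paragraph{Using the last iteration.} Let $\mat G=\mat X^\na+(1-\Omega)\odot\mat Z-\hmat X$ be the part removed by the thresholding in \eqref{eq:step}. The singular value decomposition shows that $\op{\mat G}\le\lambda$ and $\langle\mat G,\hmat X\rangle=\lambda\nuc{\hmat X}$. Moreover,
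\[
\mat G=\mat E-\Omega\odot\mat\Delta,\qquad\mat E:=\Omega\odot\mat N+(1-\Omega)\odot(\mat Z-\hmat X),
\]
and $\op{\mat E}\le2\lambda/3$ by \eqref{eq:stop} and the condition on $\lambda$. Therefore
\[
\lambda\big(\nuc{\hmat X}-\nuc{\mat X}\big)\le\langle\mat G,\mat\Delta\rangle\le\tfrac{2\lambda}3\nuc{\mat\Delta}-\fro{\Omega\odot\mat\Delta}^2 .
\]
Together with the first step, this gives
\begin{equation}\label{eq:basic}
\fro{\Omega\odot\mat\Delta}^2+\tfrac\lambda3\nuc{\mat\Delta}\le3\lambda\sqrt k\,\fro{\mat\Delta}.
\end{equation}

\paragraph{Final bound.} Apply Lemma~\ref{lem:mask} to $\mat D=\mat\Delta/(3a)$, then use \eqref{eq:basic} for each of its two terms:
\[
p\fro{\mat\Delta}^2\le\fro{\Omega\odot\mat\Delta}^2+6a\tau\nuc{\mat\Delta}+9a^2\tau\le(3\lambda+54a\tau)\sqrt k\,\fro{\mat\Delta}+9a^2\tau .
\]
Since $\tau,k,1/p\ge1$, solving this quadratic inequality yields
\[
\fro{\mat\Delta}\le(3\lambda+57a\tau)\sqrt k/p .
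\]
This is the claim with $\log\nu$ in place of $\log(n\wedge d)$. To finish, note that $L\ge p(n\vee d)$. If $p(n\wedge d)\ge1$, then $\nu\le2L(n\wedge d)$, so $\log\nu\le L+\log(n\wedge d)$. Otherwise, $\fro{\mat\Delta}^2\le9a^2nd\le9a^2L/p^2$ directly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:norm} to $\Omega_x\odot\mat N_x$ with $v=\sigma^2L_x$, $\beta=b$ and $t=\lambda_x/3$. With probability at least $1-2/(n+d)$, both $\lambda_x\ge3\op{\Omega_x\odot\mat N_x}$ and the event of Lemma~\ref{lem:mask} hold. Proposition~\ref{prop:isvt} then gives $\op{\mat M}\fro{\hmat X-\mat X}^2/n\lesssim r_x^2$. The same argument applies to $\mat Y$. Thus $\delta\lesssim r$ in Lemma~\ref{lem:ot}, which gives both inequalities.
\end{proof}

\section{Additional Result: A Stopping Test That Is Always Met}\label{app:halt}

This section is not needed for Theorem~\ref{thm:main}. It shows that the question of termination can be removed altogether.

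\begin{prop}
Write $\mat Z'=\operatorname{clip}_a(\hmat X)$ and replace \eqref{eq:stop} by the single test $\op{(1-\Omega)\odot(\mat Z'-\mat Z)}<\lambda/3$. Then the algorithm stops within $1+9\fro{\mat X^\na}^2/\lambda^2$ iterations, and Proposition~\ref{prop:isvt} and Theorem~\ref{thm:main} remain valid.
\end{prop}

\begin{proof}
Consider the nonnegative quantity $\frac12\fro{\mat X^\na+(1-\Omega)\odot\mat Z-\hmat X}^2+\lambda\nuc{\hmat X}$, which equals $\frac12\fro{\mat X^\na}^2$ at $\hmat X=\mat Z=0$. Step \eqref{eq:step} minimizes it in $\hmat X$ \cite[Lemma 1]{mht}. Since clipping is a projection, replacing $\mat Z$ by $\mat Z'$ lowers it by at least $\frac12\fro{(1-\Omega)\odot(\mat Z'-\mat Z)}^2$. This is at least $\lambda^2/18$ whenever the test fails, which bounds the number of iterations.

Now repeat the proof of Proposition~\ref{prop:isvt} with $\mat E=\Omega\odot\mat N+(1-\Omega)\odot(\mat Z-\mat Z')$. Inequality \eqref{eq:basic} holds with $\fro{\Omega\odot\mat\Delta}^2$ replaced by $T=\sum_{ij}t_{ij}$, where
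\[
t_{ij}=\omega_{ij}\mat\Delta_{ij}^2+(1-\omega_{ij})(\hmat X-\mat Z')_{ij}\mat\Delta_{ij}.
\]
The product $(\hmat X-\mat Z')_{ij}\mat\Delta_{ij}$ is nonnegative, and $|(\hmat X-\mat Z')_{ij}|\ge|\mat\Delta_{ij}|-2a$. So $t_{ij}\ge\omega_{ij}\mat\Delta_{ij}^2$ always, and $t_{ij}\ge\mat\Delta_{ij}^2/3$ when $|\mat\Delta_{ij}|>3a$. In particular, $\mat\Delta_{ij}^2\le(\mat\Delta_{ij}^2\wedge9a^2)+3t_{ij}$. Summing, with and without Lemma~\ref{lem:mask}, we obtain
\[
p\fro{\mat\Delta}^2\le4T+6a\tau\nuc{\mat\Delta}+9a^2\tau\qquad\text{and}\qquad\fro{\mat\Delta}^2\le9a^2nd+3T .
\]
By \eqref{eq:basic}, these give $\fro{\mat\Delta}\le(12\lambda+57a\tau)\sqrt k/p$ and $\fro{\mat\Delta}\le3a\sqrt{nd}+9\lambda\sqrt k$. As before, use the first bound if $p(n\wedge d)\ge1$ and the second otherwise.
\end{proof}

\end{document}
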